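# Local Determination of the Dimension of the Optimal Solution Set of a Sparse Linear Programming Problem with Random Signs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider degenerate linear programming problems with an arbitrary sparse integer matrix (bounded absolute row and column sums suffice). At a given optimum the variables are independently free, fixed, or sign-constrained, with both signs equally likely. Along a locally convergent sequence of matrices, the dimension of the primal optimal set and the codimension of the dual one, divided by the number of variables, converge in probability. The limits are determined by the square-summable solutions of the limit system. This holds unless a density parameter takes one of at most countably many *critical* values, and the exception cannot be removed. Planar matrices with bounded absolute row and column sums have no critical values. At noncritical values a local algorithm approximates both normalized dimensions, and for $0,\pm1$ matrices with a Galton–Watson limit of finite degree variance we evaluate them explicitly.

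## 1. INTRODUCTION

How large is the optimal solution set of a big sparse linear programming problem (LPP)? Must one solve another problem of the same size to find out? Kantor [11] reduced the first question to a homogeneous system of inequalities, the *zero system* of an optimal solution. He read off the primal and dual dimensions from a normal form of this system, which is reached by solving a sequence of LPPs.

In general some global computation is unavoidable. The system $y_1\le y_2\le\dots\le y_n\le y_1$ has a one-dimensional solution set, and reversing one inequality raises the dimension to $n$. We determine when this behavior disappears if the directions of the inequalities are random. The matrix itself is not random and is not perturbed, so all its linear dependencies are kept.

We first bound, for every integer matrix, the number of inequalities whose status has no well-conditioned certificate (Section 2). This gives a local algorithm for the dimensions (Section 3). The main result is the dimension formula of Section 4. For a locally convergent sequence of sparse matrices, the local limit determines the normalized dimensions if and only if the limiting rank of a random set of columns is differentiable at the density in question. This condition always holds for planar matrices with bounded absolute row and column sums (Section 5). In Section 6 the formula is evaluated for treelike $0,\pm1$ matrices. These results determine dimensions up to a small fraction of the number of variables, and the constants in the algorithm are too large for practical use.

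Exact methods for the dimension are found in [3, 10, 11]. Random signs are well understood for matrices in general position [8, 15, 19], where the solution cone is either trivial or as large as the equations allow. For other matrices Zaslavsky's theorem [20] gives exact counts in terms of the whole matroid of the matrix. Karp's theorem on strong components of a random digraph [12] can be read as a dimension formula for inequalities $y_i\le y_k$. For *equations*, locality of the dimension is Lück's approximation theorem [14] (see [9] for an algorithmic version), and explicit formulas are given in [5, 7]. The present paper carries these two kinds of results over to inequalities. We use Lück's integrality argument, the matching formula of [6], and, in Section 5, an idea of Aizenman and Wehr [1].

## 2. THE ZERO SYSTEM WITH RANDOM SIGNS AND ITS CERTIFICATES

Let $A$ be an integer $m\times n$ matrix with columns $a_j$, and write $A_J$ for the submatrix formed by the columns in $J$. Consider the LPP
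$$\min\{c^\top x:\ Ax=h,\ x^-\le x\le x^+\},$$
where $x_j^-<x_j^+$ and infinite bounds are allowed. Let $V_1$ be its optimal set and $V_2$ the set of optimal multipliers of the equations.

Given $x^*\in V_1$ and $y^*\in V_2$, assign a cone $X_j\subseteq\mathbb R$ to each index. If $c_j\ne\langle a_j,y^*\rangle$, then $X_j=\{0\}$ and $j$ is *fixed*. Otherwise $X_j$ is $\mathbb R_+$, $\mathbb R_-$, or $\mathbb R$, according as $x_j^*$ is at its lower bound, at its upper bound, or between them. In the first two cases $j$ is *signed*, with sign $\sigma_j=\pm1$. In the last case it is *free*.

Put $X=\prod X_j$, and let $X_j^*$ be the dual cone of $X_j$. The zero system and its dual, written in the original variables, have the solution sets
$$W=\{x\in X: Ax=0\},\qquad K=\{y:\langle a_j,y\rangle\in X_j^*\text{ for all }j\}.$$
By complementary slackness, $V_1$ coincides with $x^*+W$ near $x^*$, and $V_2$ with $y^*-K$ near $y^*$.

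Let $F$ consist of the free indices and those $j$ for which $x_j\ne0$ for some $x\in W$. By Tucker's theorem [18], a signed $j$ is in $F$ exactly when $\langle a_j,y\rangle=0$ throughout $K$. Therefore
$$\dim V_1=|F|-\operatorname{rank}A_F,\qquad \dim V_2=m-\operatorname{rank}A_F. \tag{1}$$

**DEFINITION 1.** The zero system has *random signs* if the $X_j$ are independent and equal $\mathbb R,\ \mathbb R_+,\ \mathbb R_-,\ \{0\}$ with probabilities $f,\ s/2,\ s/2,\ 1-f-s$, where $s>0$. Its *density* is $p=f+s/2\in(0,1)$.

We assume this from now on. For example, let $x^*$ be a uniformly random vertex of the unit cube and $c=0$. Then $f=0$, $s=1$, and
$$V_1=\{x\in[0,1]^n: Ax=Ax^*\}. \tag{2}$$

We scale the columns as follows:
$$r_i=\sum_j|a_{ij}|,\qquad w_j=1+\sum_i|a_{ij}|r_i,\qquad b_j=\frac{a_j}{\sqrt{w_j}},\qquad L=\frac1n\sum_j\log w_j .$$
The number $L$ is our measure of sparsity. It is bounded if the absolute row and column sums are bounded. More generally, $L\le\log(1+n^{-1}\sum r_i^2)$ by Jensen's inequality.

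Let $B$ have columns $b_j$, and put $G_J=B_J^\top B_J$. Replacing $A$ by $B$ changes neither $F$ nor $K$. The Cauchy–Schwarz inequality gives $\|Bx\|^2\le\sum_i r_i\sum_j|a_{ij}|x_j^2/w_j\le\|x\|^2$. Also, a nonzero Gram determinant of integer vectors is at least 1. Hence
$$\|B\|\le1,\qquad \det G_J\ge e^{-Ln}\quad\text{whenever }\det G_J\ne0. \tag{3}$$

Let $S_t$ contain each index independently with probability $t$. For a set $S$, let $d_j(S)$ be the distance from $b_j$ to the span of the $b_k$ with $k\in S\setminus\{j\}$. Let $\kappa_j(S)$ be the least Euclidean norm of a coefficient vector expressing $b_j$ by these columns, with $\kappa_j=\infty$ if $d_j>0$. Define
$$\rho(t)=\frac1n\,\mathbb E\operatorname{rank}A_{S_t},\qquad \theta(t)=\frac1n\sum_j\Pr\big(d_j(S_t)=0\big).$$
Differentiating with respect to each inclusion probability gives $\rho'=1-\theta$. The function $\theta$ is nondecreasing, so $\rho$ is concave. Throughout, $\omega$ denotes the function
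$$\omega(\varepsilon)=\theta(p+\varepsilon)-\theta(p-\varepsilon),\qquad 0<\varepsilon\le\min(p,1-p).$$

**LEMMA 1.** *For every convex $\phi:\mathbb R^n\to[0,\infty]$, the infimum of $\phi$ over $X$ has the same distribution as its infimum over the vectors supported on $S_p$.*

*Proof.* Fix all the cones except $X_j$. The function
$$\psi(z)=\inf\{\phi(x): x_j=z,\ x_k\in X_k\text{ for }k\ne j\}$$
is convex. The smaller of the numbers $\inf_{\mathbb R_+}\psi$ and $\inf_{\mathbb R_-}\psi$ is $\inf_{\mathbb R}\psi$. The larger is $\psi(0)$, because $\psi$ cannot take values below $\psi(0)$ on both sides of 0. So a fair choice between $\mathbb R_+$ and $\mathbb R_-$ may be replaced by a fair choice between $\mathbb R$ and $\{0\}$. Do this for each $j$ in turn. ■

**REMARK 1.** This exchange is a convex form of the deletion–contraction argument in [20] and of McDiarmid's comparison of random orientations with percolation [16]. For quadratic $\phi$ it is related to the cube orientations of [17].

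**LEMMA 2.** *For $0<\delta<1$, each of the integrals*
$$\int_0^1\frac1n\sum_j\Pr\big(0<d_j(S_t)<\delta\big)\,dt,\qquad \int_0^1\frac1n\sum_j\Pr\big(\delta^{-1}<\kappa_j(S_t)<\infty\big)\,dt$$
*is at most $L/(2\log\delta^{-1})$.*

*Proof.* Let $\pi(S)$ be the product of the nonzero eigenvalues of $M=B_SB_S^\top$. Let $\mu\to0$ in the identity
$$\det(\mu I+M+b_jb_j^\top)=\det(\mu I+M)\big(1+b_j^\top(\mu I+M)^{-1}b_j\big).$$
We find that adjoining $j$ to $S$ multiplies $\pi$ by $d_j(S)^2\le1$ if $d_j(S)>0$, and by $1+\kappa_j(S)^2$ otherwise.

Adjoin all the columns in some order. The factors of the first kind multiply to the Gram determinant of a basis, which is at least $e^{-Ln}$. The product of all the factors is at most 1, so those of the second kind multiply to at most $e^{Ln}$. Thus at most $Ln/(2\log\delta^{-1})$ steps have $0<d_j<\delta$, and at most as many have $\delta^{-1}<\kappa_j<\infty$.

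Now order the columns by independent uniform labels in $[0,1]$. Given that $j$ has label $t$, its predecessors are distributed as $S_t\setminus\{j\}$. Taking expectations proves the lemma. ■

**DEFINITION 2.** Let $j$ be signed. A *primal $\delta$-certificate* for $j$ is a vector $x\in X$ with
$$Bx=0,\qquad x_j=\sigma_j,\qquad \sum_{k\ne j}x_k^2\le\delta^{-2}.$$
A *dual $\delta$-certificate* is a vector $y\in K$ with $\|y\|\le1$ and $\sigma_j\langle b_j,y\rangle\ge\delta$.

The two kinds exclude each other, since every term of $\sum_k x_k\langle b_k,y\rangle=0$ is nonnegative. The first proves $j\in F$, and the second proves $j\notin F$. The two lemmas give the following quantitative form of Tucker's theorem.

**THEOREM 1.** *For every integer matrix with random signs,*
$$\mathbb E|F|=n\big(f+s\,\theta(p)\big). \tag{4}$$
*For $0<\delta<1$, the expected number of signed indices having no $\delta$-certificate is at most*
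$$n\left(\omega(\varepsilon)+\frac{L}{\varepsilon\log\delta^{-1}}\right).$$

*Proof.* Condition on $j$ being signed and on its sign. In the remaining variables consider
$$\phi_1(x)=\Big\|\sigma_jb_j+\sum_{k\ne j}x_kb_k\Big\|,$$
and let $\phi_2(x)$ equal $\|x\|$ where $\phi_1(x)=0$ and $\infty$ elsewhere. By Lemma 1, their minima over $\prod_{k\ne j}X_k$ are distributed as $d_j(S_p)$ and $\kappa_j(S_p)$ respectively. The first minimum is zero exactly when $j\in F$, which gives (4).

If the second minimum is at most $\delta^{-1}$, there is a primal $\delta$-certificate. Suppose the first minimum is $d\ge\delta$, and let $z=\sigma_jb_j+\sum x_kb_k$ attain it. The optimality conditions say that $\langle b_k,z\rangle\in X_k^*$ for $k\ne j$ and $\sum_{k\ne j}x_k\langle b_k,z\rangle=0$. Hence $\sigma_j\langle b_j,z\rangle=d^2$, and $z/d$ is a dual $\delta$-certificate.

Both $d_j(S)$ and $\kappa_j(S)$ are nonincreasing in $S$. Compare $S_p$ with $S_t$, average over $t\in[p,p+\varepsilon]$ and $t\in[p-\varepsilon,p]$ respectively, and apply Lemma 2:
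$$\frac1n\sum_j\Pr\big(d_j(S_p)\ge\delta\big)\ge1-\theta(p+\varepsilon)-\frac{L}{2\varepsilon\log\delta^{-1}},$$
$$\frac1n\sum_j\Pr\big(\kappa_j(S_p)\le\delta^{-1}\big)\ge\theta(p-\varepsilon)-\frac{L}{2\varepsilon\log\delta^{-1}}.$$
Since the two kinds of certificates exclude each other, it remains to add these inequalities. ■

## 3. A LOCAL ALGORITHM FOR THE DIMENSIONS

The *graph* of $A$ is the bipartite graph on its rows and columns, with an edge labeled $a_{ij}$ for each nonzero entry. For an integer $T\ge2$ and a set $J$ of columns, put
$$\tau_T(J)=\operatorname{tr}\big[(I-G_J)^T\big].$$
The next lemma is Lück's argument [14].

**LEMMA 3.** $\;0\le\tau_T(J)-(|J|-\operatorname{rank}A_J)\le n(2L+1)/\log T$.

*Proof.* The middle expression is the sum of $(1-\mu)^T$ over the nonzero eigenvalues $\mu\in(0,1]$ of $G_J$. Their product is a nonzero sum of nonnegative principal minors, so it is at least $e^{-Ln}$ by (3). Therefore at most $2Ln/\log T$ of them lie below $T^{-1/2}$. Each of the others contributes at most $e^{-\sqrt T}\le1/\log T$. ■

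**ALGORITHM** *for estimating $F$ and the dimensions.* For each signed $j$, start from $x=\sigma_je_j$ and repeat the following step $T$ times: simultaneously for all $k\ne j$, replace $x_k$ by the point of $X_k$ nearest to $x_k-\langle b_k,Bx\rangle$. *Accept* $j$ if at the end $\|Bx\|<T^{-1/5}$. Let $F_T$ consist of the free and the accepted indices, and output
$$D_1=\tau_T(F_T),\qquad D_2=m-|F_T|+D_1.$$

The algorithm is local. Whether $j\in F_T$, and the contribution of $j$ to the trace $D_1$, depend only on the entries and cones within distance $O(T)$ of $j$ in the graph.

**LEMMA 4.** *Let $\delta=T^{-1/5}$. An index with a primal $\delta$-certificate is accepted, and an index with a dual $\delta$-certificate is rejected.*

*Proof.* If $y$ is a dual certificate, every iterate satisfies $\|Bx\|\ge\langle Bx,y\rangle\ge\delta$.

The iteration is the projected gradient method with unit step for $\frac12\|Bx\|^2$ on $\{x\in X:x_j=\sigma_j\}$. As $\|B\|\le1$, a step from $x$ to $x'$ satisfies
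$$\|Bx'\|^2-\|Bz\|^2\le\|x-z\|^2-\|x'-z\|^2$$
for every $z$ in this set [4, Lemma 2.3]. This inequality holds in any Hilbert space. Taking $z=x$ shows that $\|Bx\|$ never increases. Taking for $z$ a primal certificate and summing over the steps, we obtain at the end $\|Bx\|^2\le\delta^{-2}/T<\delta^2$. ■

Changing one element of a set of columns changes its rank and its nullity by at most one. Hence (1), Theorem 1, and Lemmas 3 and 4 yield

**THEOREM 2.** *For every integer matrix with random signs, each of the numbers $\mathbb E|F\triangle F_T|$, $\mathbb E|D_1-\dim V_1|$, and $\mathbb E|D_2-\dim V_2|$ is at most*
$$n\left(\omega(\varepsilon)+\frac{6L+1}{\varepsilon\log T}\right).$$

**REMARK 2.** The integral of $\omega(\varepsilon)$ over $\varepsilon\le p\le1-\varepsilon$ is at most $2\varepsilon$. So the first term is small for most densities, whatever the matrix.

## 4. THE DIMENSION FORMULA FOR A CONVERGENT SEQUENCE

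**DEFINITION 3.** A sequence of integer matrices with $n\to\infty$ and bounded $L$ *converges locally* if, for every radius, the labeled ball around a uniformly chosen column converges in distribution.

The limit is a random matrix, possibly infinite, with a connected locally finite graph and a distinguished column $o$. It satisfies the mass-transport principle. In particular, a property that holds almost surely at $o$ holds almost surely at every column [2, Lemma 2.3].

The parameters $f$ and $s$ are kept fixed along the sequence, and the columns of the limit receive independent cones as before. The matrix $B$ is defined in the limit too, and has norm at most 1 on $\ell^2$. Put
$$W_\infty=\{x\in X\cap\ell^2:Bx=0\},\qquad K_\infty=\{y\in\ell^2:\langle b_j,y\rangle\in X_j^*\text{ for all }j\}.$$
Let $F_\infty$ consist of the free indices and the supports of all vectors in $W_\infty$. Definition 2, the algorithm, and Lemma 4 apply to the limit without change.

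For each $T$ the quantity $\mathbb E\tau_T(S_t)/n$ converges. By Lemma 3, $\rho$ therefore converges to a concave function $\rho_\infty$ that depends only on the limit.

**DEFINITION 4.** The density $p$ is *critical* if $\rho_\infty$ is not differentiable at $p$.

There are at most countably many critical densities. Write $\theta_\pm=1-\rho_\infty'(p\pm)$. Convergence of concave functions gives, along the sequence,
$$\limsup\theta(t)\le\theta_-\quad(t<p),\qquad \liminf\theta(t)\ge\theta_+\quad(t>p). \tag{5}$$
For noncritical $p$ it also gives
$$\theta(p)\to1-\rho'_\infty(p),\qquad \lim_{\varepsilon\to0}\limsup\omega(\varepsilon)=0. \tag{6}$$

**LEMMA 5.** *If $p$ is not critical, then almost surely every signed index of the limit has a $\delta$-certificate for some $\delta>0$.*

*Proof.* For fixed $\delta$, the property "the distinguished column is not signed or has a $\delta$-certificate" is closed in the local topology. Indeed, certificates of one kind are bounded in $\ell^2$, so a subsequence converges coordinatewise. The limit obeys the norm bound by Fatou's lemma. It obeys the other conditions because each involves finitely many coordinates.

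By the portmanteau theorem and Theorem 1, the property fails in the limit with probability at most
$$\limsup\omega(\varepsilon)+\frac{\sup L}{\varepsilon\log\delta^{-1}}.$$
Let $\delta\to0$, then let $\varepsilon\to0$ and use (6). This proves the assertion at $o$, and hence at every column. ■

**THEOREM 3.** *Consider a locally convergent sequence with random signs. Let $\Pi$ be the orthogonal projection onto the space of $x\in\ell^2$ that are supported on $F_\infty$ and satisfy $Bx=0$.*

(I) *If $p$ is not critical, then in probability*
$$\frac{\dim V_1}{n}\to\mathbb E\|\Pi e_o\|^2,\qquad \frac{m-\dim V_2}{n}\to\Pr(o\in F_\infty)-\mathbb E\|\Pi e_o\|^2. \tag{7}$$
*Moreover,*
$$\Pr(o\in F_\infty)=f+s\big(1-\rho_\infty'(p)\big). \tag{8}$$

(II) *If $p$ is critical, there is a sequence with the same local limit for which at least one of the two ratios in (7) has no limit in distribution.*

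*Proof.* (I) Fix $T$ and $T'$. The ratios $|F_T|/n$ and $\tau_{T'}(F_T)/n$ are averages over the columns of $[0,1]$-valued functions of balls of fixed radius, so their means converge. The sizes of these balls are tight. Hence only $o(n^2)$ pairs of balls intersect, and the variances tend to zero. The two ratios thus converge in probability to
$$\Pr(o\in F_T)\quad\text{and}\quad \mathbb E\big[\langle(I-G_{F_T})^{T'}e_o,e_o\rangle;\ o\in F_T\big], \tag{9}$$
computed in the limit matrix.

Let $T\to\infty$. By Lemmas 4 and 5, almost surely $F_T$ eventually agrees with $F_\infty$ on every ball. So the expressions (9) converge to the same expressions with $F_\infty$ in place of $F_T$. Next let $T'\to\infty$. By the spectral theorem, the second expression tends to $\mathbb E\|\Pi e_o\|^2$.

For the finite matrices, (1) and Lemma 3 give
$$|\dim V_1-\tau_{T'}(F_T)|\le|F\triangle F_T|+n(2L+1)/\log T'.$$
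By Theorem 2 and (6), $\limsup\mathbb E|F\triangle F_T|/n$ tends to zero as $T\to\infty$. This proves the first limit in (7), and also $|F|/n\to\Pr(o\in F_\infty)$. The remaining claims follow from (1), (4), and (6).

(II) Here $\theta_-<\theta_+$. If each column is deleted independently with probability $\varepsilon$, the quantity $n\theta(p)$ of the new matrix has mean at most $n\theta(p-\varepsilon p)$, computed for the old one. If instead each column is duplicated with probability $\varepsilon$, the mean is at least $n\theta(p+\varepsilon p(1-p))$. With probability tending to one, at most $2\varepsilon n$ columns are affected.

Let $\varepsilon\to0$ slowly and use (5). By deleting or duplicating $o(n)$ suitable columns we obtain two sequences, one with $\limsup\theta(p)\le\theta_-$ and the other with $\liminf\theta(p)\ge\theta_+$. In both, $L$ stays bounded. Both have the original local limit, because by tightness only $o(n)$ columns lie within a fixed distance of the affected ones.

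Interleave the two sequences. By (4), $\mathbb E|F|/n$ does not converge. By (1), $|F|/n$ is the sum of the two ratios in (7), and both ratios are bounded. ■

**COROLLARY 1.** *Consider a locally convergent sequence with bounded absolute row and column sums, and let $p$ be noncritical. Suppose that the cone of any index and the nonzero entries of any row or column can be looked up. For every $\eta>0$ and all large $n$, both dimensions can be estimated to within $\eta n$, with probability at least $1-\eta$, in a number of operations independent of $n$.*

*Proof.* Choose $\varepsilon$ and then $T$ by (6) and Theorem 2. Estimate the averages $D_1/n$ and $|F_T|/n$ from a bounded number of random columns. Each requires only a ball of bounded size. ■

## 5. ABSENCE OF CRITICAL DENSITIES FOR PLANAR MATRICES

The next proof follows the idea of [1]: in two dimensions the random fluctuations inside a piece are as large as the effect of its boundary.

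**THEOREM 4.** *Suppose the matrices of a locally convergent sequence have planar graphs and bounded absolute row and column sums. Then no $p\in(0,1)$ is critical. Hence (7) and Corollary 1 hold for all admissible $f$ and $s>0$.*

*Proof.* From a planar graph with $N$ vertices one can delete $O(N/\sqrt k)$ vertices so that all components have at most $k$ vertices [13]. We may ignore zero rows, and instead of deleting a row we may delete the columns adjacent to it. So for every $k$ there is a set $J$ of at most $Cn/\sqrt k$ columns whose deletion leaves components with at most $k$ vertices. The constant $C$ is independent of $k$ and $n$.

Write $\Pr_t$ for the law of $S=S_t$. For $j\notin J$, let $E_j$ be the event that $a_j$ is spanned by the other columns of $S\setminus J$. Put $\tilde\theta(t)=n^{-1}\sum_{j\notin J}\Pr_t(E_j)$, so that $\tilde\theta\le\theta$. The integrals of $n\theta$ and $n\tilde\theta$ over $[0,1]$ are the nullities of $A$ before and after deleting $J$. Therefore
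$$\int_0^1(\theta-\tilde\theta)\,dt\le C/\sqrt k. \tag{10}$$

Define $\theta^R$ and $E_j^R$ like $\theta$ and $E_j$, but allow only columns within distance $R$ of $j$ in the span. The $\theta^R$ are polynomials of bounded degree, and along the sequence they converge to a polynomial $\theta^R_\infty$. By (5) and continuity, $\theta_\infty^R(p)\le\theta_-$. These numbers are nondecreasing in $R$, so
$$\eta_R:=\sup_{R'}\theta_\infty^{R'}(p)-\theta_\infty^R(p)\to0.$$
At most $C_Rn/\sqrt k$ columns lie within distance $R$ of $J$, where $C_R$ is independent of $k$ and $n$. Consequently
$$\frac1n\sum_{j\notin J}\Pr_p(E_j\setminus E_j^R)\le\theta^k(p)-\theta^R(p)+\frac{C_R}{\sqrt k}\le\eta_R+\frac{C_R}{\sqrt k}+o(1).$$

Fix $M>0$, take $k$ large, and let $p\le t\le p+M/\sqrt k$. The event $E=E_j\setminus E_j^R$ depends on at most $k$ columns, those of the component of $j$. The Cauchy–Schwarz inequality for the likelihood ratio gives
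$$\Pr_t(E)\le\Big(1+\frac{(t-p)^2}{p(1-p)}\Big)^{k/2}\Pr_p(E)^{1/2}\le C'\Pr_p(E)^{1/2},\qquad C'=e^{M^2/(2p(1-p))}.$$
Averaging over $j$, we obtain on this interval
$$\tilde\theta(t)\le\theta^R(t)+C'\big(\eta_R+C_R/\sqrt k+o(1)\big)^{1/2}.$$

Restrict the integral (10) to the interval and pass to the limit along the sequence, using (5):
$$M\Big[\theta_+-\theta^R_\infty\big(p+M/\sqrt k\big)-C'\big(\eta_R+C_R/\sqrt k\big)^{1/2}\Big]\le C.$$
Letting $k\to\infty$ and then $R\to\infty$ gives $M(\theta_+-\theta_-)\le C$. Since $M$ is arbitrary, $\theta_+=\theta_-$. ■

## 6. THE DIMENSION FORMULA FOR TREELIKE MATRICES

Let $U$ and $Q$ be probability generating functions of distributions with finite variance, with $U''(1)>0$ and $Q'(1)>0$. Put
$$u=U'/U'(1),\qquad q=Q'/Q'(1),\qquad \gamma=U'(1)/Q'(1).$$

**DEFINITION 5.** A sequence of $0,\pm1$ matrices is *of type $(U,Q)$* if $n\to\infty$, $L$ is bounded, $m/n\to\gamma$, and the unlabeled graph, seen from a uniform column or row, converges locally to the following Galton–Watson tree. Rows and columns alternate. The number of children has generating function $U$ at a root column, $Q$ at a root row, $u$ at any other column, and $q$ at any other row.

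The limits found below depend only on $U,Q,f,s$. We may therefore pass to a subsequence and assume that the labeled graphs converge too. Define
$$\Phi_t(z)=\gamma\,Q\big(1-tu(z)\big)-t\big[1-U(z)-(1-z)U'(z)\big],\qquad 0\le z\le1.$$

**LEMMA 6.** *We have $\rho_\infty(t)=\gamma-\max\Phi_t$. If $\Phi_p$ has a unique maximum point $\alpha$, then $p$ is not critical, and*
$$\rho_\infty'(p)=1-U(\alpha),\qquad p\,u'(\alpha)\,q'\big(1-pu(\alpha)\big)\le1. \tag{11}$$

*Proof.* The graph of $A_{S_t}$ converges in probability to the tree with generating functions $U(z)$ and $Q(1-t+tz)$. For this tree, Theorem 3 of [6] states that the size of a maximum matching, divided by $m$, tends to $1-\gamma^{-1}\max\Phi_t$.

For any $S$, take the square submatrix carrying a maximum matching of $A_S$, and give its nonzero entries independent random signs. The mean square of its determinant is its number of perfect matchings, which is positive. So some change of signs of the entries makes the rank of $A_S$ equal to the matching number.

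On a tree, any change of signs of entries can be produced by changing signs of rows and columns. For fixed $T$ the change therefore alters $\tau_T(S)$ by $o(n)$. By Lemma 3 it alters the rank by $o(n)$, which proves the first claim.

Direct differentiation gives
$$\Phi_p'(z)=p\,U''(z)\,\psi(z),\qquad \psi(z)=1-z-q\big(1-pu(z)\big).$$
Here $U''>0$ on $(0,1]$ and $\psi(0)\ge0\ge\psi(1)$. Hence $\psi(\alpha)=0$, even if $\alpha$ is an endpoint. Also $\psi'(\alpha)\le0$, since otherwise $\alpha$ would be a strict local minimum. This is the inequality in (11).

Finally, when the maximum point is unique, $\max\Phi_t$ is differentiable at $p$ with derivative $\partial_t\Phi_t(\alpha)|_{t=p}$. Because $\psi(\alpha)=0$, this derivative equals $U(\alpha)-1$. ■

For the rest of the section assume that $\alpha$ is unique. We work on the limit tree. Sign changes of rows and columns preserve the law of the cones, so we may take all nonzero entries of $A$ to be 1. The constraint of column $j$ is then $\sum_{i\sim j}y_i\in X_j^*$.

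Let row $i$ be adjacent to column $j$. Delete $j$, and let $Y_{i\to j}$ be the set of values of $y_i$ among the square-summable solutions of the constraints in the component of $i$. Let $Y_{j\to i}$ be the set of values of $y_i$ permitted, in the same sense, by the constraint $j$ and the constraints beyond it. Each of these sets is $\{0\}$, $\mathbb R_+$, $\mathbb R_-$, or $\mathbb R$. Solutions on finitely many branches can be joined, so
$$Y_{j\to i}=X_j^*-\sum_{i'\sim j,\ i'\ne i}Y_{i'\to j},\qquad Y_{i\to j}=\bigcap_{j'\sim i,\ j'\ne j}Y_{j'\to i}. \tag{12}$$
The sets that the children of a vertex send to it are independent and identically distributed, and their law is symmetric under a change of sign.

**LEMMA 7.** *If row $i$ is a child of column $j$, then*
$$\Pr(Y_{i\to j}\subseteq\mathbb R_+)=\alpha,\qquad \Pr(Y_{i\to j}=\{0\})=\beta,$$
*where $\beta$ is the only solution in $[\max(0,2\alpha-1),\alpha]$ of*
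$$1-2\alpha+\beta=q(g),\qquad g=1-2p\,u(\alpha)+f\,u(\beta). \tag{13}$$
*Moreover, $f\,u'(\beta)\,q'(g)<1$.*

*Proof.* Denote the first probability by $\alpha'$. A signed column $j$ has no dual certificate exactly when $Y_{i\to j}\subseteq-\sigma_j\mathbb R_+$ for all $i\sim j$. By Lemma 5, $\Pr(o\in F_\infty)=f+sU(\alpha')$. Comparing with (8) and (11) gives $\alpha'=\alpha$.

By (12), a column sends its parent a subset of $\mathbb R_+$ with probability $pu(\alpha)$, and the set $\{0\}$ with probability $fu(\beta)$. So it sends $\mathbb R$ with probability $g$. A row sends $\mathbb R$ exactly when all its children do, which is (13).

Any value of $\beta$ in the stated interval defines a symmetric law on the four cones, so the corresponding $g$ is a probability. Thus $0\le g\le1-pu(\alpha)$ on the whole interval. By (11), the derivative of $q(g)$ with respect to $\beta$ satisfies
$$f\,u'(\beta)\,q'(g)\le f/p<1$$
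there. This proves uniqueness. ■

Let $Z$ be the set of rows at which all vectors of $K_\infty$ vanish, and put
$$H=\{y\in\ell^2:\langle b_j,y\rangle=0\text{ for all }j\in F_\infty\}.$$
Since the two kinds of certificates exclude each other, $K_\infty\subseteq H$.

**LEMMA 8.** *Almost surely, every vector of $H$ vanishes on $Z$, and every row adjacent to a signed column of $F_\infty$ belongs to $Z$.*

*Proof.* Call a column $j$ *blocked* if some $\sigma\in X_j\cap\{1,-1\}$ satisfies $Y_{i\to j}\subseteq-\sigma\mathbb R_+$ for all $i\sim j$. Signed columns of $F_\infty$ are blocked.

For every blocked $j$ there is almost surely an $x\in W_\infty$ with $x_j\ne0$. For signed $j$ this is Lemma 5. For free $j$, apply Lemma 5 after replacing $X_j$ by $\sigma\mathbb R_+$, which is allowed because this value has positive probability.

Given $i\sim j$, restrict this $x$ to the branch that contains $j$ when $i$ is deleted. The restriction $x'$ is supported on $F_\infty$, and $Bx'$ is a nonzero multiple of $e_i$. So $H$ vanishes at every row adjacent to a blocked column. This proves the second assertion.

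Now suppose that $i\in Z$ and $y_i\ne0$ for some $y\in H$. Then no column adjacent to $i$ is blocked. As $\bigcap_jY_{j\to i}=\{0\}$, there are columns $j,j'$ with $Y_{j\to i}\subseteq\mathbb R_+$ and $Y_{j'\to i}\subseteq\mathbb R_-$. If they could be chosen distinct, (12) would show that $j$ is blocked. Thus one column $j$ sends $\{0\}$ to $i$, and all the others send $\mathbb R$.

By (12), this $j$ is free and receives $\{0\}$ from all its other rows. As $\langle b_j,y\rangle=0$, one of these rows $i'$ has $y_{i'}\ne0$, and $i'\in Z$. Repeat the argument at $i'$. Its exceptional column differs from $j$, because $Y_{i'\to j}=\{0\}$.

Starting at a root row, we would obtain an infinite path with three properties:

(I) its columns are free;

(II) the side branches at its rows send $\mathbb R$;

(III) the side branches at its columns send $\{0\}$.

The expected number of initial segments with $k$ columns that have these properties is
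$$Q'(g)\,fu'(\beta)\,\big[fu'(\beta)q'(g)\big]^{k-1},$$
which tends to zero by Lemma 7. So the first assertion holds almost surely at a root row, and hence at every row. ■

We can now evaluate (7).

**THEOREM 5.** *Consider a sequence of type $(U,Q)$ with random signs. Suppose that $\Phi_p$ has a unique maximum point $\alpha$, and let $\beta$ and $g$ be as in Lemma 7. Then in probability*
$$\frac{\dim V_2}{n}\to\lambda,\qquad \frac{\dim V_1}{n}\to\lambda+f+sU(\alpha)-\gamma,$$
*where*
$$\lambda=\gamma\big[2Q(1-pu(\alpha))-Q(g)\big]-f\big[1-2U(\alpha)+U(\beta)-(1-2\alpha+\beta)U'(\beta)\big]. \tag{14}$$

*Proof.* We use sets and subspaces of the limit that are defined without reference to the root. For a set $J$ of columns put $[J]=\Pr(o\in J)$. For a set $I$ of rows, let $[I]$ be $\gamma$ times the probability that a root row lies in $I$. Define $\operatorname{Dim}$ of a closed subspace as the mean diagonal entry of its projection at the root, again with the factor $\gamma$ for rows.

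Let $M$ be the submatrix of $B$ on $I\times J$. By the mass-transport principle, $(M^\top M)^k$ and $(MM^\top)^k$ have equal traces in this normalization for $k\ge1$ [2, Section 5]. Applying this to the polynomials $1-(1-z)^T$ and letting $T\to\infty$ gives
$$[J]-\operatorname{Dim}\ker M=[I]-\operatorname{Dim}\ker M^\top. \tag{15}$$
With all the rows and $J=F_\infty$, formulas (7) and (15) show that $\dim V_2/n\to\operatorname{Dim}H$.

Now let $I$ be the complement of $Z$, and let $J$ be the set of free columns adjacent to $I$. By Lemma 8, $H=\ker M^\top$. We claim that $\ker M=0$. Suppose $Mx=0$ and $x_j\ne0$, and choose $i\in I$ adjacent to $j$. Restricting $x$ to a branch, as in Lemma 8, shows that $H$ vanishes at $i$. This contradicts $i\notin Z$. Hence (15) gives $\operatorname{Dim}H=[I]-[J]$.

By inclusion–exclusion over the two signs,
$$[I]=\gamma\big[2Q(1-pu(\alpha))-Q(g)\big].$$
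A free root column lies outside $J$ exactly when the equation $\sum y_i=0$ has only the zero solution with $y_i\in Y_{i\to o}$. This happens if and only if all these sets lie in $\mathbb R_+$, or all lie in $\mathbb R_-$, or one is $\mathbb R$ and the rest are $\{0\}$. The probability is
$$2U(\alpha)-U(\beta)+(1-2\alpha+\beta)U'(\beta).$$
This proves (14). The formula for $V_1$ follows from (7), (8), and (11). ■

**COROLLARY 2.** *Let each column of $A$ have $k\ge2$ ones in an independently and uniformly chosen set of rows, and let $m/n\to\gamma\in(0,\infty)$. Suppose that*
$$\gamma\exp\Big(-\frac{kz^{k-1}}{2\gamma}\Big)+\frac{kz^{k-1}-(k-1)z^k}{2}$$
*has a unique maximum point $\alpha$ in $[0,1]$. Then, with probability tending to one, the polytope (2) has dimension*
$$(\alpha^k-\gamma\alpha^2)\,n+o(n).$$

*Proof.* The conditions of Definition 5 hold in probability, with $U(z)=z^k$ and $Q(z)=q(z)=e^{k(z-1)/\gamma}$. Here $L$ is bounded because $\sum r_i^2=O(n)$. For $f=0$ and $s=1$, the displayed function is $\Phi_{1/2}+\frac12$. We have $Q(1-u(\alpha)/2)=1-\alpha$ and $Q(g)=(1-\alpha)^2$, so $\lambda=\gamma(1-\alpha^2)$. ■

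For $k=3$, numerical evaluation shows that the normalized dimension is zero up to $n/m\approx1.836$, where it jumps to about $0.264$. For a matrix in general position it is zero for $n/m<2$ and equals $1-m/n$ for $n/m>2$ [8, 15]. For $k=2$ the quantity $\alpha^2$ is the relative size of the giant strong component in Karp's theorem [12].
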